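# The Price of Anarchy after N Rounds of Tolls under Affine and Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perakis bounded the price of anarchy for positive definite affine costs in terms of the degree of asymmetry $c^2$ of the cost matrix. We determine how far tolls can improve this bound when the planner knows the cost function but not the users' feasible set. In each round the planner posts flow-independent tolls, of either sign, and observes the resulting equilibrium. Under Perakis's assumptions, the best ratio that can be guaranteed in round $N$, uniformly in the number of arcs, is exactly

$$\left(\frac{(c+1)^N+(c-1)^N}{(c+1)^N-(c-1)^N}\right)^2 .$$

One explicit policy attains this guarantee in every round. No policy, even a randomized one, has a better guarantee on large single-commodity series-parallel networks whose routes are hidden from the planner. These instances have nonnegative cost coefficients when $c^2\le2$. For larger $c$, instances with nonnegative coefficients force the same exponential rate. For nonlinear costs on general convex feasible sets, we show that no dimension-free guarantee tends to one, even if the Jacobian matrix is symmetric and nearly constant.

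**Keywords:** Price of Anarchy, Asymmetric Costs, Trial-and-Error Tolls, Lower Bounds.

## 1 Introduction

The price of anarchy is the ratio between the total cost of a user equilibrium and the total cost of a system optimum. Roughgarden and Tardos [17] showed that it is at most $4/3$ for separable affine costs. Non-separable costs were treated by Chau and Sim [4] and by Correa, Schulz and Stier-Moses [6]. Perakis [16] quantified the effect of asymmetry. For positive definite affine costs with degree of asymmetry $c^2$, she proved the tight bound

$$\begin{cases}\dfrac{4}{4-c^2}&\text{if }c^2\le2,\\[2mm] c^2&\text{if }c^2>2.\end{cases}\tag{1}$$

She also gave a bound for nonlinear costs, which involves a Jacobian similarity constant $A$. Han, Sun and Ang [11] refined these bounds using a further parameter of the instance. Han, Lo, Sun and Yang [10] studied the effect of tolls on them.

Since (1) is tight, improving it under the same hypotheses requires an intervention. A fully informed planner can remove the whole loss with marginal cost tolls (Dafermos [7]). Those tolls depend on the demands and on the routes open to the users, which are harder to measure than arc flows. This difficulty motivates trial-and-error pricing, in which tolls are revised after the flows have been observed.

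Yang, Meng and Lee [19] and Han and Yang [12] proved that such procedures converge when the demand function is unknown. Yang, Xu and Heydecker [20] bounded the loss caused by a given inexact toll and applied their bound to these procedures. Bhaskar, Ligett, Schulman and Swamy [2] considered the complementary problem, with known demands and unknown costs, and obtained query bounds that grow with the network. To our knowledge, the best efficiency attainable in a given number of rounds under asymmetric costs has not been determined.

We determine it for a planner who knows the costs but not the feasible set. For $c\ge1$, put

$$q=\frac{c-1}{c+1},\qquad c_N=\frac{1+q^N}{1-q^N}.\tag{2}$$

Thus $c_1=c$ and $c_2=\frac12(c+1/c)$. Our contributions are as follows.

1. Under the hypotheses of (1), an **explicit policy** has cost ratio at most $c_N^2$ in round $N$, for every $N$.

2. The value $c_N^2$ is **optimal** for every $c$ and $N$ among guarantees that do not depend on the number of arcs. The lower bound allows randomized policies and arbitrarily large tolls and subsidies. It uses a single-commodity series-parallel network whose routes are unknown to the planner.

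3. The lower bound holds with **nonnegative cost coefficients** if $c^2\le2$. For every $c>1$, nonnegative coefficients still force a relative excess cost of $q^N/(600c^3N^2)$ with probability at least $1/2$.

4. For **nonlinear costs** on general convex feasible sets, the loss persists. For every $A>1$, even with a symmetric Jacobian matrix, the ratio can stay bounded away from one for a number of rounds exponential in the dimension.

Several of our tools come from optimization. The policy combines Peaceman–Rachford splitting [13] with Halpern's anchoring [8], and its weights are those of Park and Ryu's optimal method for contractions [15]. Their guarantee concerns a fixed-point residual, whereas we need a ratio of costs. Hard instances that disclose one piece per query go back to Nemirovsky and Yudin [14], and random versions appear in Woodworth and Srebro [18]. Such instances are usually hidden by a rotation. A rotation destroys the network structure, so we hide ours by a combinatorial construction.

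Section 2 describes the model. Section 3 gives the policy and its guarantee, and Section 4 proves the matching lower bound. Section 5 treats nonlinear costs, and Section 6 concludes.

## 2 The Toll-Setting Problem

Let $F(x)\in\mathbb R^n$ be the vector of arc costs at the arc flow $x$, and let $K\subset\mathbb R^n$ be a nonempty compact convex set of feasible flows. In a traffic network, $K$ encodes the demands and the available routes. The total cost is $Z(x)=F(x)^tx$. We write $x_s$ for a minimizer of $Z$ over $K$, and $Z_s=Z(x_s)$.

The equilibrium under a toll vector $\tau\in\mathbb R^n$ is the point $x\in K$ that satisfies

$$(F(x)+\tau)^t(y-x)\ge0\qquad\text{for all }y\in K.\tag{3}$$

All cost functions in this paper are continuous and strongly monotone, so this point exists and is unique. Tolls are transfers and are not counted in $Z$.

**Definition 1** *A policy chooses, in each round $k=1,2,\dots$, a toll vector $\tau_k\in\mathbb R^n$ and then observes the equilibrium $x_k$ under $\tau_k$. The choice of $\tau_k$ may depend on $F$, on $x_1,\dots,x_{k-1}$ and on private random bits. The policy has no other information about $K$.*

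The setting of [16] corresponds to a single round with $\tau_1=0$.

## 3 A Bound for Affine and Asymmetric Costs

In this section $F(x)=Gx+b$. As in [16], we assume that $S=(G+G^t)/2$ is positive definite, which we write as $G\succ0$, and that $b^tx\ge0$ on $K$.

### 3.1 The Degree of Asymmetry

**Definition 2** ([9], [16]) *The degree of asymmetry of $G\succ0$ is*

$$c(G)^2=\sup_{w\ne0}\frac{w^tG^tS^{-1}Gw}{w^tSw}.$$

Let $W=(G-G^t)/2$. Then $G^tS^{-1}G=S+W^tS^{-1}W$, and therefore

$$c(G)^2=1+\|S^{-1/2}WS^{-1/2}\|^2=1+\sup_{x,y\ne0}\frac{(y^tWx)^2}{(x^tSx)(y^tSy)}.\tag{4}$$

For a $2\times2$ matrix this equals $1+W_{21}^2/\det S$. Formula (4) also shows that adding a symmetric positive semidefinite matrix to $G$ cannot increase $c(G)$.

**Lemma 1** *Suppose that $S=I$ and $c(G)\le c$. If $(G+cI)u=(G-cI)w$, then $\|u\|^2\le q\|w\|^2$.*

**Proof:** Put $v=(G+cI)^{-1}w$. The matrices $G\pm cI$ commute, so $u=(G-cI)v$. Since $v^tWv=0$,

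$$\|u\|^2=(c-1)^2\|v\|^2+\|Wv\|^2,\qquad \|w\|^2=(c+1)^2\|v\|^2+\|Wv\|^2 .$$

Hence $q\|w\|^2-\|u\|^2=(1-q)\big((c^2-1)\|v\|^2-\|Wv\|^2\big)$, which is nonnegative by (4). $\square$

### 3.2 The Bound

Fix $c\ge c(G)$ and let $\theta_k=(1-q^k)/(1-q^{k+1})$. The policy starts from $\sigma_1=0$ and sets

$$\begin{aligned}\tau_k&=\sigma_k+\Big(\frac c2-1\Big)b,\\ \sigma_{k+1}&=\theta_k\Big[\sigma_k-\frac{1}{c(c+1)}(G+cS)S^{-1}\big(\sigma_k+(G-cS)x_k\big)\Big].\end{aligned}\tag{5}$$

**Theorem 1** *Let $F(x)=Gx+b$, with $G\succ0$, $c(G)\le c$ and $b^tx\ge0$ on $K$. Under policy (5),*

$$Z(x_N)\le c_N^2\,Z_s\qquad\text{for every }N\ge1 .$$

**Proof:** Replace $x$ by $S^{1/2}x$, replace $G$ by $S^{-1/2}GS^{-1/2}$, and multiply $b$, $\tau_k$ and $\sigma_k$ by $S^{-1/2}$. This preserves (3), (5), $Z$ and $c(G)$. We may therefore assume that $S=I$, so that $Z(x)=\|x\|^2+b^tx$.

Define

$$p_k=\frac{Gx_k+\sigma_k}{c},\qquad u_k=p_k-x_k,\qquad w_k=p_k+x_k .$$

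Then $F(x_k)+\tau_k=\frac c2(2p_k+b)$, and (3) becomes

$$(2p_k+b)^t(y-x_k)\ge0\qquad\text{for all }y\in K.\tag{6}$$

If $u_k=0$, this is the optimality condition for $Z$. We will show that $u_k$ is small, in the sense that

$$D_k:=\|u_k\|^2-q^k\|w_k\|^2\le0.\tag{7}$$

We need two inequalities. Apply (6) in round $k$ with $y=x_{k+1}$, and in round $k+1$ with $y=x_k$. The sum gives $(p_{k+1}-p_k)^t(x_{k+1}-x_k)\le0$, which is equivalent to

$$\|w_{k+1}-w_k\|^2\le\|u_{k+1}-u_k\|^2.\tag{8}$$

Next, the definitions give

$$2\sigma_k=(G+cI)u_k-(G-cI)w_k.\tag{9}$$

Since $cu_k=\sigma_k+(G-cI)x_k$ and $2/(c+1)=1-q$, the update (5) reads

$$2\sigma_{k+1}=\theta_k\big[q(G+cI)u_k-(G-cI)w_k\big].$$

Comparing this with (9) in round $k+1$, we find

$$(G+cI)(u_{k+1}-q\theta_ku_k)=(G-cI)(w_{k+1}-\theta_kw_k).$$

Lemma 1 now yields

$$\|u_{k+1}-q\theta_ku_k\|^2\le q\|w_{k+1}-\theta_kw_k\|^2.\tag{10}$$

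Let $\gamma=(1-q^{k+1})/(1-q)$ and $\beta=\gamma-1\ge0$. These numbers satisfy $\gamma q\theta_k=\beta$ and $\gamma q-\beta=q^{k+1}$. Expanding the squares, we obtain

$$\begin{aligned}\gamma\|u_{k+1}-q\theta_ku_k\|^2-\beta\|u_{k+1}-u_k\|^2&=\|u_{k+1}\|^2-q\theta_k\|u_k\|^2,\\ \gamma q\|w_{k+1}-\theta_kw_k\|^2-\beta\|w_{k+1}-w_k\|^2&=q^{k+1}\|w_{k+1}\|^2-q^{k+1}\theta_k\|w_k\|^2 .\end{aligned}$$

By (8) and (10), the first left-hand side is at most the second. Therefore $D_{k+1}\le q\theta_kD_k$. Moreover $D_1\le0$, by (9), Lemma 1 and $\sigma_1=0$. This proves (7).

For $k=N$, inequality (7) says that $\|p_N\|^2+\|x_N\|^2\le2c_N\,p_N^tx_N$. Consequently,

$$\begin{aligned}\|p_N\|^2+\|x_N\|^2+c_Nb^tx_N&\le c_N(2p_N+b)^tx_N\\ &\le c_N(2p_N+b)^tx_s&&\text{(by (6))}\\ &\le\|p_N\|^2+c_N^2\|x_s\|^2+c_Nb^tx_s .\end{aligned}$$

Cancel $\|p_N\|^2$. Since $1\le c_N\le c_N^2$ and both $b^tx_N$ and $b^tx_s$ are nonnegative, it follows that $Z(x_N)\le c_N^2Z_s$. $\square$

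**Corollary 1** *Under the assumptions of Theorem 1, the total excess cost over all rounds satisfies*

$$\sum_{k=1}^\infty\big(Z(x_k)-Z_s\big)\le\frac{\pi^2}{6}(c^2-1)Z_s .$$

**Proof:** The case $c=1$ is immediate. Otherwise write $c=\coth a$. Then $c_k=\coth ka$, and $c_k^2-1=1/\sinh^2(ka)\le(c^2-1)/k^2$. $\square$

**Remarks:**

1. The first toll uses no observation and already gives the ratio $c^2$. This improves (1) whenever $c^2<2$. For $c=1$ the first toll is $-b/2$, the demand-independent optimal toll known in the separable case (see [5]).

2. In a known acyclic network with fixed demands, subsidies can be avoided. One adds to each toll the difference of a node potential that increases fast enough along a topological order. This changes no equilibrium.

## 4 Tightness of the Bound

For $c=1$ the bound equals one and is trivially tight. We now assume $c>1$.

A *network instance* on $n$ arcs is a two-terminal series-parallel network, built from some of these arcs, that carries one unit of demand. Its feasible set $K$ is the convex hull of the incidence vectors of its routes. The planner knows the cost function on all $n$ arcs, but is not told which arcs form the routes.

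**Theorem 2** *Let $c>1$, $N\ge1$ and $\varepsilon>0$. There are an integer $n$, an $n\times n$ matrix $G\succ0$ with $c(G)\le c$, and a probability distribution over network instances with the following property. For $F(x)=Gx$ and every policy, with probability at least $1-\varepsilon$,*

$$Z(x_k)\ge(c_N^2-\varepsilon)Z_s\qquad\text{for all }k\le N .$$

*If $c^2\le2$, all entries of $G$ can be taken nonnegative.*

We first construct a ladder with $N$ stages, in which failing to use the deepest route costs a factor close to $c_N^2$. We then hide the ladder so that each round discloses at most one further stage.

### 4.1 A Ladder Network

Fix $\tilde c\in(1,c)$, and let $\tilde q$ and $\tilde c_N$ be the corresponding values in (2). Put $\alpha=1-1/\tilde c^{\,2}$ and

$$H=\begin{pmatrix}1&1-2\alpha-\eta\\1+\eta&1-\alpha\end{pmatrix}.$$

Then

$$y^tHy=(1-\alpha)(y_1+y_2)^2+\alpha y_1^2,\qquad c(H)^2=1+\frac{(\alpha+\eta)^2}{\alpha(1-\alpha)} .$$

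Thus $H\succ0$, and $c(H)=\tilde c$ when $\eta=0$. Choose $\eta>0$ so small that $c(H)\le c$ and $H_{12}\ge-1$. If $c^2\le2$, then $\alpha<1/2$, and we also require $H_{12}\ge0$.

The ladder has nodes $v_1,\dots,v_{N+1}$, with origin $v_1$ and destination $v_{N+1}$. Stage $j$ consists of an *exit* from $v_j$ to the destination and a *through arc* from $v_j$ to $v_{j+1}$. These two arcs, in this order, have cost matrix $\alpha^{j-1}H$. Each stage plays the role of the two-arc example in [16].

Let $f_1=1$, and let $f_{j+1}$ be the flow on the $j$th through arc. The total cost is

$$L(f)=\sum_{j=1}^N\alpha^{j-1}\big[(1-\alpha)f_j^2+\alpha(f_j-f_{j+1})^2\big],\qquad 1=f_1\ge\dots\ge f_{N+1}\ge0 .$$

**Lemma 2** *The minimum of $L$ is $1/(\tilde c\,\tilde c_N)$. Under the additional constraint $f_{N+1}=0$, the minimum is $\tilde c_N/\tilde c$.*

**Proof:** Let $V_l$ be the minimum for a ladder with $l$ stages. Then $V_1=1/\tilde c^{\,2}$ in the first problem and $V_1=1$ in the second. In both problems, homogeneity gives

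$$V_{l+1}=1-\alpha+\alpha\min_{0\le z\le1}\big[(1-z)^2+V_lz^2\big]=\frac{1-\alpha+V_l}{1+V_l}.$$

For $U_l=\tilde cV_l$, this becomes $U_{l+1}=(1+\tilde cU_l)/(\tilde c+U_l)$, or

$$\frac{U_{l+1}-1}{U_{l+1}+1}=\tilde q\;\frac{U_l-1}{U_l+1}.$$

The quotient $(U_1-1)/(U_1+1)$ is $-\tilde q$ in the first problem and $\tilde q$ in the second. Hence $U_N=1/\tilde c_N$ and $U_N=\tilde c_N$, respectively. $\square$

### 4.2 Hiding the Ladder

A planner who recognizes the exits can toll them and push traffic to the last stage at once. To prevent this, we make every route use the same number of arcs of each recognizable kind. We also give each exit so many parallel choices that it is likely to contain the least tolled way to the destination.

Let $\delta<1$ be the reciprocal of a positive integer, and put $r=2/\delta^2$. Choose an integer $m$ so large that

$$\zeta:=\frac{2N(r+1)}{m}\le\eta\,\alpha^{N-1}.\tag{11}$$

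The integers $\nu_1,\dots,\nu_N$ and $M$ are chosen below.

**The cost matrix.** Arcs are indexed by $(j,g,h,i)$, where $1\le j\le N$, $1\le g\le M$, $h\in\{1,2\}$ and $1\le i\le m$. We call $(j,g)$ the *cell* of the arc, $h$ its *type*, and $(j,h,i)$ its *class*. The matrix $G$ is block diagonal, with one block for each cell. The block of cell $(j,g)$ is

$$\alpha^{j-1}H\otimes B,\qquad\text{where }B=\frac{I+\mathbf 1\mathbf 1^t}{m(m+1)}\in\mathbb R^{m\times m}.$$

The matrix $B$ is symmetric and positive definite, its entries lie in $(0,2/m^2]$, and $\mathbf 1^tB\mathbf 1=1$. Hence $G\succ0$, and $c(G)=c(H)\le c$ by (4). If $H$ has nonnegative entries, so does $G$.

**The random network.** For each stage $j$, draw a *main cell* $(j,g_j)$ uniformly at random. A *filler* of a given class is an arc of that class whose index $g$ is drawn uniformly. All draws are independent. We replace the two arcs of stage $j$ as follows.

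- The through arc becomes a path $T_j$. It consists of the $m$ arcs of type 2 in the main cell, followed by $r$ fillers of class $(j,1,i)$ for each $i$.

- The exit becomes a subnetwork $X_j$. It begins with the $m$ arcs of type 1 in the main cell, in series, and continues with a series of *bundles*. A bundle consists of $\nu_j$ parallel fillers of one class. For each $i$, there are $r-1$ bundles of class $(j,1,i)$ and one of class $(j,2,i)$. For each $i$ and each $l>j$, there are also $r$ bundles of class $(l,1,i)$ and one of class $(l,2,i)$.

The resulting network is series-parallel and has the following property.

> **(P)** Every path from $v_j$ to the destination consists of exactly $r$ arcs of class $(l,1,i)$ and one arc of class $(l,2,i)$, for each $l\ge j$ and each $i$.

In particular, every route has $N(r+1)m$ arcs.

Let $n_k$ be the total number of arcs in $T_k$ and in the stages after $k$. It does not depend on $\nu_1,\dots,\nu_k$. We can therefore choose $\nu_N,\nu_{N-1},\dots,\nu_1$, in this order, so that

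$$N(r+1)m\,(1-\delta/n_k)^{\nu_k}\le\delta.\tag{12}$$

Call the outcome *proper* if all the cells drawn are distinct. The number of draws does not depend on $M$, so we can choose $M$ to make the outcome proper with probability at least $1-\delta$. A proper outcome is a network instance.

**The cost of a flow.** Consider a proper outcome, and let $f_{j+1}$ be the flow on $T_j$. The main cell of stage $j$ carries the flow $(f_j-f_{j+1},f_{j+1})^t\otimes\mathbf 1$. The main cells therefore contribute exactly $L(f)$ to the total cost.

A filler is the only network arc in its cell. Its cost thus lies between zero and $2/m^2$ times its own flow. Each arc flow is at most one, and the arc flows sum to $N(r+1)m$. It follows that

$$L(f)\le Z(x)\le L(f)+\zeta\qquad\text{for all }x\in K.\tag{13}$$

Let $K_k$ be the set of feasible flows that leave only through $X_1,\dots,X_k$. We say that a toll vector *stops at stage $k$* if some path of minimum total toll from $v_k$ to the destination lies in $X_k$.

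**Lemma 3** *If the outcome is proper and $\tau$ stops at stage $k$, then the equilibria under $\tau$ on $K$ and on $K_k$ coincide.*

**Proof:** Let $x$ be the equilibrium on $K_k$, and let $f_k$ be its flow through $X_k$. Let $P\subseteq X_k$ be a path of minimum toll from $v_k$ to the destination. At $x$, the cost of $P$ without tolls is at most $(\alpha^{k-1}+\zeta)f_k$.

Now take a path from $v_k$ to the destination that begins with $T_k$. Its arcs in the main cell of stage $k$ have total cost $\alpha^{k-1}(1+\eta)f_k$. Its other arcs lie in cells that carry no flow, and have cost zero. By (11), this path costs at least as much as $P$. Its toll is also at least that of $P$.

Thus, with tolls included, every route through $T_k$ costs at least as much as some route available in $K_k$. So $x$ satisfies (3) on all of $K$, and uniqueness completes the proof. $\square$

The next lemma places no restriction on the size or sign of the tolls.

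**Lemma 4** *For every fixed $\tau\in\mathbb R^n$ and every $k\le N$, the vector $\tau$ stops at stage $k$ with probability at least $1-4\delta$. This event depends only on the draws of stages $k,\dots,N$.*

**Proof:** The second assertion is clear from the definition. For the first, put $p=\delta/n_k$. By (P), we may subtract a constant from all the tolls in one class without affecting the event. After subtracting a $p$-quantile in each class, the toll of a uniformly random arc of any given class satisfies

$$\Pr(\text{toll}<0)\le p\le\Pr(\text{toll}\le0).$$

Let $\xi_i$ be the positive part of the toll on the arc $(k,g_k,1,i)$. Let $\xi_{i1},\dots,\xi_{ir}$ be the positive parts of the tolls on the fillers of class $(k,1,i)$ in $T_k$. The variables $\xi_{il}$ are mutually independent, and $\xi_{il}$ has the same distribution as $\xi_i$. Consider three events.

- **(a)** Every arc in $T_k$ and in the later stages has a nonnegative toll.
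- **(b)** Every bundle of $X_k$ contains an arc with a nonpositive toll.
- **(c)** $\sum_i\xi_i\le\sum_{i,l}\xi_{il}$.

Under (b), some path in $X_k$ has toll at most $\sum_i\xi_i$. Under (a), every path beginning with $T_k$ has toll at least $\sum_{i,l}\xi_{il}$. The three events together therefore imply that $\tau$ stops at stage $k$.

Event (a) fails with probability at most $n_kp=\delta$. Event (b) fails with probability at most $\delta$, by (12). It remains to show that (c) fails with probability at most $2\delta$.

This is clear if $\sum_i\Pr(\xi_i>0)\le\delta$. Otherwise, by continuity, there is $\Lambda>0$ such that

$$\sum_i\mathbb E\min(\xi_i/\Lambda,1)=\delta .$$

If $\sum_i\xi_i\ge\Lambda$, then $\sum_i\min(\xi_i/\Lambda,1)\ge1$. By Markov's inequality, this has probability at most $\delta$.

On the other hand, $Y=\sum_{i,l}\min(\xi_{il}/\Lambda,1)$ is a sum of independent variables in $[0,1]$, with mean $r\delta$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

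$$\Pr\Big(\sum_{i,l}\xi_{il}<\Lambda\Big)\le\Pr(Y<1)\le e\,\mathbb Ee^{-Y}\le e^{1-r\delta/2}=e^{1-1/\delta}\le\delta .$$

Outside these two exceptional events, (c) holds. $\square$

### 4.3 The Lower Bound

**Proof of Theorem 2:** Fix a policy, extended arbitrarily to all sequences of observations. Consider an auxiliary run in which the response in round $k$ is the equilibrium on $K_k$. For improper outcomes, we define $K_k$ by counting repeated arcs with multiplicity.

The set $K_k$ depends only on the draws of stages $1,\dots,k$. Hence the $k$th toll of the auxiliary run depends only on the random bits of the policy and on the stages before $k$. Conditioning on these and applying Lemma 4, we see that this toll stops at stage $k$ with probability at least $1-4\delta$.

With probability at least $1-5N\delta$, therefore, the outcome is proper and the $k$th toll stops at stage $k$ for every $k\le N$. On this event, Lemma 3 and induction on $k$ show that the true run coincides with the auxiliary run. In particular, $x_1,\dots,x_N$ all have $f_{N+1}=0$. Lemma 2 and (13) give

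$$Z(x_k)\ge\frac{\tilde c_N}{\tilde c}\quad(k\le N),\qquad Z_s\le\frac1{\tilde c\,\tilde c_N}+\zeta.\tag{14}$$

The distribution in the theorem is that of our random network, conditioned on being proper. It does not depend on the policy, and the conditioning does not decrease the probability of the event above.

Finally, choose $\tilde c$ with $\tilde c_N^{\,2}>c_N^2-\varepsilon$, and choose $\delta\le\varepsilon/(5N)$. Taking $m$ large makes $\zeta$ arbitrarily small, so (14) gives the required inequality. $\square$

**Corollary 2** *Let $c>1$ and $\varepsilon>0$. The least $N$ for which some policy guarantees $Z(x_N)\le(1+\varepsilon)Z_s$ on all instances of Theorem 1, in all dimensions, is*

$$N=\left\lceil\frac{\operatorname{arsinh}(\varepsilon^{-1/2})}{\operatorname{arcoth}c}\right\rceil .$$

**Proof:** By Theorems 1 and 2, such a policy exists exactly when $c_N^2\le1+\varepsilon$. Now use $c_N^2-1=1/\sinh^2(N\operatorname{arcoth}c)$. $\square$

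For large $c$ and small $\varepsilon$, this number is approximately $\frac c2\ln(4/\varepsilon)$.

### 4.4 Nonnegative Cost Coefficients

Theorem 2 cannot hold with nonnegative matrices for all $c$ and $N$. Suppose that $G$ has nonnegative entries, $b=0$ and $K\subset\mathbb R^n_+$. The untolled equilibrium $x$ then satisfies

$$Z(x)\le x^tG^tx_s\le2x^tSx_s\le2\sqrt{Z(x)Z_s},$$

so its ratio is at most $4$. Nevertheless, nonnegativity does not improve the exponential rate at which tolls remove the loss.

**Theorem 3** *For every $c>1$ and $N\ge1$, there are a matrix $G'\succ0$ with nonnegative entries and $c(G')\le c$, and a distribution over network instances, with the following property. For $F(x)=G'x$ and every policy, with probability at least $1/2$,*

$$Z(x_k)\ge\Big(1+\frac{q^N}{600\,c^3N^2}\Big)Z_s\qquad\text{for all }k\le N .$$

**Proof:** Use the preceding construction with $\delta=1/(10N)$, so that $r=200N^2$. We have $c_N-1/c_N>4q^N$. We can therefore choose $\tilde c$ and $m$ so that (14) implies

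$$Z(x_k)-Z_s\ge3q^N/c\qquad\text{and}\qquad Z_s\le2 .$$

For the matrix $G$, these inequalities hold with probability at least $1/2$.

Let $a_j$ be the vector equal to $\sqrt{2/r}/m$ on the arcs $(j,g,1,i)$, equal to $\sqrt{2r}/m$ on the arcs $(j,g,2,i)$, and zero elsewhere. Put

$$G'=G+\sum_{j=1}^N\alpha^{j-1}a_ja_j^t .$$

Then $G'\succ0$, and $c(G')\le c$ by (4). A negative entry of $G$ joins arcs of different types in some cell $(j,g)$, and it is at least $-2\alpha^{j-1}/m^2$. We have added $2\alpha^{j-1}/m^2$ to every such entry, so $G'$ is nonnegative.

By (P), $a_j^tx=2\sqrt{2r}$ for all $x\in K$. Replacing $G$ by $G'$ therefore changes no equilibrium, under any toll. It increases $Z$ on $K$ by the constant

$$8r\sum_{j=1}^N\alpha^{j-1}\le8rc^2=1600N^2c^2 .$$

The differences $Z(x_k)-Z_s$ are unchanged, and the new optimal cost is at most $1800N^2c^2$. The claim follows. $\square$

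For fixed $c>1$ and $\varepsilon\to0$, the worst-case number of rounds needed to reach the ratio $1+\varepsilon$ is thus $(1+o(1))\ln(1/\varepsilon)/\ln(1/q)$, with or without nonnegativity.

## 5 A Lower Bound for Nonlinear Costs

The nonlinear bound in [16] assumes *Jacobian similarity* with a constant $A\ge1$, that is,

$$w^t\nabla F(x)w\le A\,w^t\nabla F(\bar x)w$$

for all $w$ and all feasible $x,\bar x$. That bound tends to (1) as $A\to1$. One might hope that repeated tolls still remove the whole loss, at a dimension-free rate, when $A$ is close to one. For general convex feasible sets, this fails for every $A>1$.

**Theorem 4** *Let $A>1$ and $\varepsilon>0$, and put $\lambda=\sqrt{(A+5)/6}$. There is $\beta>0$ such that for every $n\ge2$ there are a continuously differentiable map $F$ on $\mathbb R^{n+1}$ and a random compact convex set $K$ with the following properties.*

1. *$F(0)=0$, the Jacobian matrix is symmetric, and $I\preceq\nabla F\preceq AI$ on the convex hull of $K\cup\{0\}$.*

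2. *For every policy and every $N$, with probability at least $1-Ne^{-n\beta^2/2}$,*

$$Z(x_k)\ge\Big(\frac{(\lambda+1)^2}{4\lambda}-\varepsilon\Big)Z_s\qquad\text{for all }k\le N .$$

The constant $(\lambda+1)^2/(4\lambda)$ exceeds one for every $A>1$ and has order $\sqrt A$ for large $A$.

**Proof:** Put $\mu=(A-1)/12$, so that $\lambda^2=1+2\mu$, and let $R=(\lambda-1)/(\lambda(\lambda+1))<1$. Choose a twice continuously differentiable function $\psi$ with

$$\psi'=0\ \text{ on }(-\infty,-\mu R^2],\qquad\psi'=1\ \text{ on }[0,\infty),\qquad0\le\psi''\le\frac2{\mu R^2}.$$

For $x=(x_0,z)\in\mathbb R\times\mathbb R^n$, define

$$h(x)=\mu\big(R(x_0-1)-\|z\|^2\big),\qquad F=\nabla\Big(\tfrac12\|x\|^2+\mu\|z\|^2+\psi(h(x))\Big).$$

Since $h(0)=-\mu R\le-\mu R^2$, we have $F(0)=0$. If $\Pi$ denotes the projection onto the $z$ coordinates, then

$$\nabla F=I+2\mu\big(1-\psi'(h)\big)\Pi+\psi''(h)\,\nabla h\,\nabla h^t .$$

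Thus $\nabla F\succeq I$ everywhere. On the cylinder $\|z\|\le R$ we have $\|\nabla h\|^2\le5\mu^2R^2$, and hence $\nabla F\preceq(1+12\mu)I=AI$.

The total cost is

$$Z(x)=\|x\|^2+2\mu\|z\|^2+\mu\,\psi'(h)\big(Rx_0-2\|z\|^2\big).$$

For every unit vector $v\in\mathbb R^n$, this gives

$$\frac{Z(1,0)}{Z(1,Rv)}=\frac{1+\mu R}{1+\lambda^2R^2}=\frac{(\lambda+1)^2}{4\lambda}.$$

The value $Z(1,z)$ is a continuous function of $\|z\|$ that does not depend on $n$. We can therefore choose $\beta\in(0,1)$, independently of $n$, so that

$$Z(1,z)\ge\Big(\frac{(\lambda+1)^2}{4\lambda}-\varepsilon\Big)Z(1,Rv)\qquad\text{whenever }\|z\|\le\beta R.\tag{15}$$

We now hide a point outside a ball, a standard device in oracle lower bounds for convex bodies (see, for example, [3]). Let $K_0=\{(1,z):\|z\|\le\beta R\}$. Draw $v$ uniformly from the unit sphere, and let $K$ be the convex hull of $K_0$ and $(1,Rv)$. Both $K$ and the origin lie in the cylinder, so the first property holds.

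Run the policy on $K_0$. This run is independent of $v$. Let $x_k=(1,z_k)$ be its $k$th equilibrium, and let $g_k$ be the $z$ part of $F(x_k)+\tau_k$. Condition (3) on $K_0$ gives $g_k^tz_k=-\beta R\|g_k\|$. Hence $x_k$ is also the equilibrium on $K$, unless $g_k^tv<-\beta\|g_k\|$.

For a fixed unit vector $e$, we have $\Pr(e^tv>\beta)\le e^{-n\beta^2/2}$ ([1], Lemma 2.2). The runs on $K_0$ and on $K$ therefore agree for $N$ rounds with probability at least $1-Ne^{-n\beta^2/2}$. Since $0<Z_s\le Z(1,Rv)$, the second property follows from (15). $\square$

## 6 Conclusions

For positive definite affine costs and an unknown feasible set, $N$ rounds of tolls replace Perakis's bound (1) by exactly $c_N^2$ in the worst case. The excess of $4/(4-c^2)$ over $c^2$ can be removed without any observation. The remaining loss is caused by asymmetry, and it decreases asymptotically by the factor $(c-1)/(c+1)$ per round.

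Our affine lower bounds use many arcs and hide the routes from the planner. It remains open whether the same value holds when the network is known and only the origin-destination demands are hidden. The exact value for nonnegative matrices with $c^2>2$ is also open, as is the best constant in Theorem 4.
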